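\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Maj}{\operatorname{Maj}}
\newcommand{\dd}{\,\mathrm d}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Majority-of-Three via a Densest Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rawal and Zhivotovskiy \cite{RZ26} showed that a vote among three consistent classifiers, trained on disjoint parts of the sample, attains the optimal realizable PAC bound. We prove their theorem by a simpler argument, in which a single extremal choice of a product event replaces the recursion for high moments. The only result of VC theory that we use is the Sauer--Shelah lemma, and the constant in the bound drops from $10^7$ to $63$.
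\end{abstract}

\section{Introduction}

In realizable PAC learning of a class of VC dimension $d$, the best error that can be guaranteed from $n$ examples with probability $1-\delta$ is of order $(d+\log(1/\delta))/n$. The lower bound is due to Ehrenfeucht, Haussler, Kearns, and Valiant \cite{EHKV89}. The classical guarantee for a single consistent classifier \cite{VC71,BEHW89} exceeds it by a logarithmic factor, which Hanneke \cite{Han16}, following Simon \cite{Sim15}, removed by voting over many such classifiers. Larsen \cite{Lar23} later obtained the same rate for bagging.

Aden-Ali, H{\o}gsgaard, Larsen, and Zhivotovskiy \cite{AHLZ24} asked whether three voters, trained on disjoint thirds of the sample, are enough. They proved this in expectation, and Rawal and Zhivotovskiy \cite{RZ26} proved it with high probability. The latter proof is the simplest one we are aware of. It bounds every moment of the overlap of two error sets: the $q$-th moment is expanded over $q$ test points, which are then integrated out one at a time with the help of a logarithmically weighted potential.

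Here we show that one test point suffices. We condition on a product event in which failure of the vote is densest, in a suitably normalized sense. The three voters remain independent under this conditioning, and extremality reduces the tail bound to a first moment computation like the one in \cite{AHLZ24}.

\section{Main result}

Fix a class $\F\subseteq\{0,1\}^{\X}$ of VC dimension $d\ge1$, a target $f^\star\in\F$, and a distribution $P$ on $\X$. Fix also an arbitrary consistent selector, that is, a rule which, given a sample $S\in\X^m$ labeled by $f^\star$, returns some $\widehat f_S\in\F$ that agrees with $f^\star$ on $S$. Its error set
\[
A(S)=\{x\in\X:\widehat f_S(x)\ne f^\star(x)\}
\]
contains no point of $S$. A sample of size $n=3m$ consists of three independent blocks $S_1,S_2,S_3\sim P^m$. Let $\Maj(\widehat f_{S_1},\widehat f_{S_2},\widehat f_{S_3})$ be the pointwise majority of the three resulting classifiers, and let $\err_P(f)=P(\{x:f(x)\ne f^\star(x)\})$. Logarithms are natural. The set $\{(S,x):x\in A(S)\}$, and all sets considered below, are taken to be measurable.

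\begin{theorem}\label{thm:main}
Let $m\ge1$ be an integer, let $n=3m$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\err_P\left(\Maj(\widehat f_{S_1},\widehat f_{S_2},\widehat f_{S_3})\right)
\le \frac{63d+36\log(1/\delta)}{n}.
\]
\end{theorem}

This is \cite[Theorem~2.1]{RZ26} with smaller constants. We deduce it from an estimate that involves one block and one test point.

\begin{proposition}[Pointwise errors after conditioning]\label{prop:one}
Let $S\sim P^m$, let $E\subseteq\X^m$ have probability $p=P^m(E)>0$, and put $\alpha(x)=\Prb(x\in A(S)\mid S\in E)$. Then
\[
\int\alpha^{3/2}\dd P\le\frac{7d+3\log(1/p)}{m}.
\]
\end{proposition}

Estimates of this type are known. The level sets of $\alpha$ are bounded in \cite{AHLZ24} without conditioning, and in \cite[Lemma~3.1]{RZ26} for the events $\{z_1,\ldots,z_r\in A(S)\}$; the proof of that lemma would also give the proposition, with larger constants. Section~\ref{sec:prop} contains a direct proof. The new step is the passage to the tail bound, which comes next. Its normalization is borrowed from extremal graph theory, where one passes to a subgraph $H$ maximizing $e(H)/v(H)^{1+c}$, with $e(H)$ and $v(H)$ the numbers of edges and vertices; see, for example, Tomon \cite[Section~2.2]{Tom22}.

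\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop:one}]
Let $L$ be the error of the majority vote, and set
\[
t=\frac{21d+12\log(1/\delta)}{m},\qquad B=\{L>t\}.
\]
We must show that $\Prb(B)\le\delta$, and may assume that $\Prb(B)>0$. A \emph{box} is an event of the form $E=\{S_1\in E_1,\,S_2\in E_2,\,S_3\in E_3\}$. For boxes of positive probability define
\[
\rho(E)=\frac{\Prb(B\cap E)}{\Prb(E)^{3/4}},
\qquad
\rho_\star=\sup_E\rho(E).
\]
We have $\rho(E)\le\Prb(E)^{1/4}$, and the whole space is a box, so $\Prb(B)\le\rho_\star\le1$. It therefore suffices to prove that $\rho_\star\le\delta$.

Take a box $E$ with $\rho(E)>0$ and put $\alpha_i(x)=\Prb(x\in A(S_i)\mid S_i\in E_i)$. The key point is that, for every $x\in\X$ and $i<j$, the event
\[
E_{ij}(x)=E\cap\{x\in A(S_i)\}\cap\{x\in A(S_j)\}
\]
is again a box, and by independence its probability is $\Prb(E)\alpha_i(x)\alpha_j(x)$. As in \cite{Sim15}, a mistake of the vote requires a mistake of two voters, so $L\le\sum_{i<j}P(A(S_i)\cap A(S_j))$. Fubini's theorem and the definition of $\rho_\star$ now give
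\[
t\,\Prb(B\cap E)
\le\E[L\1_{B\cap E}]
\le\sum_{i<j}\int\Prb\bigl(B\cap E_{ij}(x)\bigr)\dd P(x)
\le\rho_\star\,\Prb(E)^{3/4}\sum_{i<j}\int(\alpha_i\alpha_j)^{3/4}\dd P.
\]
Divide by $\rho_\star\Prb(E)^{3/4}$. Using, in this order, the inequality $uv+vw+wu\le u^2+v^2+w^2$, Proposition~\ref{prop:one} for each $E_i$, and the bound $\Prb(E)\ge\rho(E)^4$, we obtain
\begin{equation}\label{eq:box}
t\,\frac{\rho(E)}{\rho_\star}
\le\sum_{i=1}^3\int\alpha_i^{3/2}\dd P
\le\frac{21d+3\log(1/\Prb(E))}{m}
\le\frac{21d+12\log(1/\rho(E))}{m}.
\end{equation}
Letting $\rho(E)$ tend to $\rho_\star$ yields $t\le(21d+12\log(1/\rho_\star))/m$. By the choice of $t$, this says that $\rho_\star\le\delta$.
\end{proof}

The exponent $3/4$ is just a convenient number strictly between $1/2$ and $1$. With exponent $1$, a densest box could have arbitrarily small probability. With exponent $1/2$, we would need to bound $\int\alpha\dd P$, the mean error of a single classifier, which can carry an extra logarithmic factor.

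\section{Proof of Proposition \ref{prop:one}}\label{sec:prop}

The Sauer--Shelah lemma \cite{Sau72,She72} states that $\F$ has at most $\sum_{k=0}^d\binom Nk$ distinct restrictions to any set of at most $N$ points. We use it together with the following consequence of the binomial theorem, valid for all $N\ge0$ and $\lambda\in(0,1]$:
\begin{equation}\label{eq:sauer}
\sum_{k=0}^d\binom Nk\le\lambda^{-d}\sum_{k=0}^d\binom Nk\lambda^k\le\lambda^{-d}(1+\lambda)^N.
\end{equation}
We first show that $A(S)$ covers little of any set fixed in advance. This is the ghost sample argument of \cite{VC71,BEHW89}, written as an exponential moment bound so that conditioning can be handled by Jensen's inequality. The same combination of Sauer--Shelah and Jensen is applied to spread measures in \cite[Claim~2.2]{Sha26}, following \cite[Lemma~2.3]{GWXZ26}.

\begin{lemma}[Error inside a fixed set]\label{lem:fixed}
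Let $S\sim P^m$. For every $G\subseteq\X$ and every $a\in(0,1]$,
\[
\E\,2^{mP(A(S)\cap G)}\le(3/a)^d\,2^{amP(G)}.
\]
\end{lemma}

\begin{proof}
Draw $Z=(Z_1,\ldots,Z_{2m})\sim P^{2m}$. Generate $S$ by choosing its $i$-th point to be $Z_i$ or $Z_{m+i}$ according to an independent fair coin. The $m$ points that were not chosen form an independent copy of $S$. Let
\[
J=\{j:Z_j\in A(S)\cap G\},\qquad N=|\{j:Z_j\in G\}|.
\]
By consistency, $J$ contains no chosen index. We estimate $\E\,2^{|J|}$ in two ways.

Given $S$, the size of $J$ is binomial with parameters $m$ and $P(A(S)\cap G)$. Since $1+u\ge2^u$ on $[0,1]$,
\[
\E\bigl[2^{|J|}\bigm|S\bigr]=\bigl(1+P(A(S)\cap G)\bigr)^m\ge2^{mP(A(S)\cap G)}.
\]

Given $Z$, each possible value $I$ of $J$ has probability at most $2^{-|I|}$, because the coins must avoid every index in $I$. Hence $\E[2^{|J|}\mid Z]$ is at most the number of possible values. But $J$ is determined by the restriction of $\widehat f_S$ to the points $Z_j$ that lie in $G$, so by Sauer--Shelah and \eqref{eq:sauer} this number is at most $(3/a)^d(1+a/3)^N$. Finally, $N$ is binomial with parameters $2m$ and $P(G)$, and $2/3<\log2$, so
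\[
\E(1+a/3)^N=\bigl(1+aP(G)/3\bigr)^{2m}\le e^{2amP(G)/3}\le2^{amP(G)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Fix $a\in(0,1]$ and let $G=\{x:\alpha(x)>a\}$, which is a deterministic set. Given $S\in E$, the mean of $P(A(S)\cap G)$ is $\int_G\alpha\dd P$. By Jensen's inequality and Lemma~\ref{lem:fixed},
\[
p\,2^{m\int_G\alpha\dd P}
\le p\,\E\bigl[2^{mP(A(S)\cap G)}\bigm|S\in E\bigr]
\le\E\,2^{mP(A(S)\cap G)}
\le(3/a)^d\,2^{amP(G)}.
\]
Writing $u_+=\max\{u,0\}$, this rearranges to
\begin{equation}\label{eq:level}
\int(\alpha-a)_+\dd P\le\frac{d\log(3/a)+\log(1/p)}{m\log2}.
\end{equation}
For $u\in[0,1]$ we have $u^{3/2}=\frac34\int_0^1(u-a)_+\,a^{-1/2}\dd a$. We therefore integrate \eqref{eq:level} against $\frac34a^{-1/2}\dd a$. Since $\int_0^1a^{-1/2}\dd a=2$ and $\int_0^1a^{-1/2}\log(1/a)\dd a=4$, the result is
\[
\int\alpha^{3/2}\dd P
\le\frac{3}{2\log2}\cdot\frac{(2+\log3)d+\log(1/p)}{m}
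\le\frac{7d+3\log(1/p)}{m},
\]
where the last step uses $3/(2\log2)<2.2$ and $2+\log3<3.1$.
\end{proof}

\appendix

\section{Recovering the moments of two block overlaps}

Although Theorem~\ref{thm:main} no longer needs it, the moment bound of \cite[Proposition~2.2]{RZ26} follows from the same argument. Repeat the proof of the theorem with two blocks and $L=P(A(S_1)\cap A(S_2))$. There is now a single pair, and $(\alpha_1\alpha_2)^{3/4}\le\frac12(\alpha_1^{3/2}+\alpha_2^{3/2})$, so the right-hand side of \eqref{eq:box} becomes $(7d+6\log(1/\rho(E)))/m$. Taking $t=(7d+6\log(1/\delta))/m$ gives $\Prb(L>t)\le\delta$ for every $\delta\in(0,1)$. Thus $mL$ is stochastically dominated by $7d+6W$, where $W$ is a standard exponential variable. For every integer $q\ge1$ we have $\|W\|_{L_q}=(q!)^{1/q}\le q$, and hence
\[
\bigl\|P(A(S_1)\cap A(S_2))\bigr\|_{L_q}\le\frac{7d+6q}{m}.
\]

\end{document}
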